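# The Tree-Width of an Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton step of an objective $f:\mathbb R^n\to\mathbb R$ can be computed in time cubic in the tree-width of a computational graph for $f$. A function has many such graphs, and we ask how small the width can be made. For rational $f$, we show that the answer is determined up to a polynomial by the Hessian at one generic point. If that matrix has rank-width $r\ge1$, the least tree-width lies between $r/2-1$ and $O(r^2\min\{r,\log n\})$. The factor $r^2$ is necessary. For algebraic objectives, even strongly convex ones, there is no upper bound in terms of $r$.

## I. Introduction

Newton's method is expensive for a generic objective, but it can be cheap for one given by a narrow program. Srinivasan and Todorov [1], [2] obtain the Newton step from a sparse KKT system, in time linear in the size of the computational graph and cubic in its tree-width.

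The standard instance is optimal control,

$$f(u_0,\dots,u_{n-1})=\sum_i l_i(s_i,u_i),\qquad s_{i+1}\leftarrow\varphi(s_i,u_i).$$

Here the Hessian is dense, yet it retains a trace of the chain. The gradient with respect to later controls depends on earlier ones only through the current state. The block coupling past and future therefore has small rank.

This paper asks whether such a trace is sufficient. *If the Hessian of $f$ has low-rank blocks along a tree, does $f$ have a computational graph of small tree-width?* The hypothesis concerns only second derivatives, while the conclusion requires a nonlinear program which computes $f$ exactly.

**Rank structure:** For quadratics, the answer is supplied by sparse representations of hierarchically semiseparable matrices [3]. Functions computed by passing one scalar up each edge of a tree have been characterized by differential equations [4]. Hierarchical tensor formats [5] are governed by the number of products needed to separate two groups of variables. That number is already infinite for $1/(x_1+x_2)$.

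**Communication:** Abelson [6] showed that the rank of the mixed Hessian is a lower bound on the number of reals which two parties must exchange to compute $f$; see [7] for recent uses. Luo and Tsitsiklis showed that this bound is far from tight for roots of polynomials [8] and, for a restricted class of protocols, for entries of a matrix inverse [9]. Grigoriev [10] asked for a converse in a non-interactive two-party model.

These works concern a single cut. Good protocols for the individual cuts of a tree do not directly give a narrow program, since simulating one protocol inside another multiplies the cost at every level. (See [11] for the relation between cuts and multi-party protocols in the Boolean setting.) Our subject is a single program which respects all the cuts together. We borrow two Boolean ideas: the passage from a partition into rectangles to a protocol [12], and the halving of rank at a zero block [13].

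**Overview:** We first show that tree-width $w$ forces the Hessian to have rank-width at most $2w+2$.

We then prove the converse for rational objectives (Theorem 3). Low rank attaches a low-dimensional hidden state to each edge of the tree. A local message passing rule determines all these states, with $O(r^2\min\{r,\log n\})$ numbers crossing each edge. In particular, width $O(r^3)$ suffices for any number of variables.

Finally, we adapt the examples of [8], [9] to show that neither the factor $r^2$ nor rationality can be dropped.

## II. Notation

**Graphs:** Following [1], a *computational structure* for $f$ is a DAG whose parentless vertices are the inputs $x_1,\dots,x_n$, where $n\ge2$, together with functions $\varphi_v,l_v$ such that

$$S_v\leftarrow\varphi_v(S_{\mathrm{pa}(v)}),\qquad f=\sum_v l_v(S_v,S_{\mathrm{pa}(v)}).$$

All states $S_v$ are real scalars. A vertex together with its parents is a *family*. The *width* of the structure is the tree-width of its moralization, in which every family is a clique.

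A structure is *rational* if all $\varphi_v,l_v$ are rational functions, and no denominator vanishes identically on substitution. Let $\mathrm{tw}(f)$ be the least width of a rational structure for $f$. Let $\mathrm{tw}_{\rm an}(f)$ be the least width of a structure with analytic $\varphi_v,l_v$ that computes $f$ on some non-empty open set. Thus $\mathrm{tw}_{\rm an}(f)\le\mathrm{tw}(f)$.

A *rank-decomposition* [14] is a tree $\mathcal T$ whose leaves are the inputs and whose other nodes have degree three. Each edge splits the inputs into sets $A,B$. Its *rank* is the generic rank of the Hessian block $\partial^2_{AB}f$. The *rank-width* $\mathrm{rw}(f)$ is the minimum over $\mathcal T$ of the largest rank of an edge.

**Fields:** Put $K=\mathbb R(x_1,\dots,x_n)$. We work inside an algebraically closed field $\mathbb U\supset K$ of infinite transcendence degree over $\mathbb R$.

We write $\overline F$ for algebraic closure, $EF$ for a compositum, and $\dim(z/F)$ for the transcendence degree of $F(z)$ over $F$. The base is $\mathbb R$ when none is indicated. Independence means algebraic independence, and is written $X\perp_F Y$. Tuples are *conjugate over $F$* if an automorphism of $\mathbb U$ fixing $F$ takes one to the other.

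An extension $E/F$ is *regular* if $F$ is algebraically closed in $E$. A field $\mathbb R\subset F\subset K$ is *closed* if $K/F$ is regular. We use the following standard facts in characteristic zero [15].

- **(F1)** If $E/F$ is regular and $E\perp_F E'$, then $E$ and $E'$ are linearly disjoint over $F$, and $EE'/E'$ is regular. Regularity is transitive.
- **(F2)** Elements are algebraically independent exactly when their differentials are linearly independent. A closed field is the common kernel of the derivations of $K$ vanishing on it.
- **(F3)** For $\mathbb R\subset F\subset E\subset K$, the field $E$ is generated over $F$ by $\dim(E/F)+1$ elements.
- **(F4)** A variety has a least field of definition.

**Definition 1** (Samples). *Samples of a tuple $z$ over $P$* are independent generic points of the locus of $z$ over $\overline P$. For $T\subset P$, we call $z$ *$k$-free for $P$ over $T$* if $k$ samples over $P$ remain independent over $T$, that is,

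$$\dim(z_1,\dots,z_k/T)=k\dim(z/T).$$

New samples are always drawn independent over $P$ of everything already chosen. Hence $z$ itself may be counted as one more sample. Samples are the Morley sequences of model theory, and Lemma 3 below is a quantitative use of the fact that they determine canonical bases [16].

## III. Hessian Rank

### A. From graphs to ranks

Take a tree-decomposition of width $w$ of the moralization. Attach a new leaf for each input, and duplicate bags until all degrees are at most three. The subtree spanned by the new leaves, with degree-two nodes suppressed, is a rank-decomposition.

Each of its edges gives a *split* of the graph. This is a partition $V_A\cup C\cup V_B$ of the vertices such that $|C|\le w+1$, $A\subset V_A\cup C$, $B\subset V_B\cup C$, and each family lies in $V_A\cup C$ or in $V_B\cup C$. Some edge has $|A|,|B|\ge n/3$.

The following is a form of Abelson's bound [6].

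**Theorem 1** (Rank). For analytic $f$ on a connected open set, $\mathrm{rw}(f)\le2\,\mathrm{tw}_{\rm an}(f)+2$.

*Proof.* Let $\mathcal L=\sum l_v+\sum\lambda_v(\varphi_v-S_v)$, so that $f(x)=\mathcal L(S(x),\lambda)$ for every $\lambda$. At a given point choose the reverse-mode multipliers, as in [1]. They make $\partial_v\mathcal L$ vanish at all non-inputs, and so

$$\partial^2f=(\partial S)^{\mathsf T}\,\partial_S^2\mathcal L\,(\partial S).$$

Fix a split. If a direction $a$ is supported on $A$ and $(\partial S)a$ vanishes on $C$, then $(\partial S)a$ vanishes on $V_B$, by induction in topological order. The symmetric statement holds for directions $b$ supported on $B$. Since $\partial_S^2\mathcal L$ has no entries between $V_A$ and $V_B$, such pairs satisfy $a^{\mathsf T}(\partial^2f)b=0$. Both directions range over subspaces of codimension at most $|C|$. Hence $\operatorname{rank}\partial^2_{AB}f\le2|C|$. $\square$

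### B. From ranks to states

Let $f\in K$. For a set $A$ of inputs, let $K_A$ be the least closed field containing $x_A$ and $\partial_Af$.

The next lemma is an algebraic version of the reduction of canonical relations of constant rank [17, §21.2]. Its last step is the usual argument that a differential field is linearly disjoint from constants [18].

**Lemma 1** (Edge state). Let $A,B$ partition the inputs, and let $M=\partial^2_{AB}f$ have rank $\rho$. Then $K_A$ and $K_B$ are linearly disjoint over $Z=K_A\cap K_B$, and $\dim Z=2\rho$.

*Proof.* The derivations vanishing on $K_B$ are $\xi=a\cdot\partial_A$ with $a^{\mathsf T}M=0$. Those vanishing on $K_A$ are $\eta=b\cdot\partial_B$ with $Mb=0$. Thus $\dim K_A=|A|+\rho$ and $\dim K_B=|B|+\rho$.

Differentiating $a^{\mathsf T}Mb=0$ with respect to $x_j$, $j\in B$, gives $a^{\mathsf T}(\partial_jM)b=0$. By symmetry of third derivatives, this says that $a^{\mathsf T}(\eta M)=0$. Applying $\eta$ to $a^{\mathsf T}M=0$ now gives $(\eta a)^{\mathsf T}M=0$.

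Take $a$ and $b$ from the reduced echelon bases of the two kernels. Then $\eta a$ is a kernel vector vanishing in every pivot position, so $\eta a=0$. Likewise $\xi b=0$. These basic derivations therefore commute, and by (F2) each basic $\xi$ maps $K_A$ into itself.

Suppose that elements $c_i\in K_B$ are linearly independent over $Z$ but not over $K_A$. Take a shortest relation $\sum u_ic_i=0$ with $u_i\in K_A$ and $u_1=1$. Applying a basic $\xi$ gives a shorter relation over $K_A$, so all $\xi u_i$ vanish. Hence $u_i\in K_A\cap K_B=Z$, a contradiction.

Finally, $\dim Z=\dim K_A+\dim K_B-n=2\rho$. $\square$

Fix a rank-decomposition $\mathcal T$ whose edges have rank at most $d/2$. Lemma 1 gives each edge a field $Z_e$ of dimension at most $d$. We call a tuple $z_e$ of its generators the *state* of $e$.

For a node $v$, let $N_v$ be generated by the states of its edges, and by $x_v$ if $v$ is a leaf. If $v$ lies on the side $A$ of any edge, then $N_v\subset K_A$.

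Consider a leaf $i$, and let $B$ be the remaining inputs. By Lemma 1, $K_{\{i\}}$ is linearly disjoint over $N_i$ from $N_iK_B=K$. Hence $K_{\{i\}}=N_i$, and

$$\partial_if\in N_i.\tag{1}$$

To compute the gradient, it therefore suffices to compute the states. The difficulty is that each state depends on inputs from both sides of its edge.

## IV. Message Passing

### A. Transcripts

Each edge of $\mathcal T$ carries a *transcript*, a closed field $T_e$ which is initially $\mathbb R$. A node $v$ knows the field $P_v$ generated by the transcripts of its edges, and by $x_v$ if it is a leaf. For a subtree $I$, let $P_I$ be the compositum of the $P_v$ with $v\in I$.

In a *move*, an endpoint $v$ of $e$ replaces $T_e$ by a closed field $T'$ with $T_e\subset T'\subset P_v$. By (F3), it does so by sending $\dim(T'/T_e)+1$ rational functions of what it knows.

**Lemma 2** (Invariants). After any sequence of moves, $P_H$ is closed for every subtree $H$. Moreover, if $I,J$ are the two sides of $e$, with inputs $A,B$, then

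$$P_I\perp_{T_e}P_J,\qquad P_IK_A\perp_{T_eZ_e}P_JK_B.\tag{2}$$

*Proof.* The assertions hold initially, by Lemma 1. A move on another edge changes none of the fields in (2). A move on $e$ from the side $I$ adjoins $T'\subset P_I$ to the bases and to the right-hand fields. This preserves independence.

That move changes $P_H$ only if $H$ contains the recipient but not the sender. Then $T_e\subset P_H\subset P_J$, and $P_H$ becomes $T'P_H$. By (F1) and (2), regularity of $P_I/T'$ gives regularity of $K/T'P_J$, and regularity of $P_J/P_H$ gives regularity of $T'P_J/T'P_H$. So $T'P_H$ is closed. $\square$

The next lemma turns a dependence among samples into a short message which narrows down the state.

**Lemma 3** (Short messages). Let $T\subset P$ be closed, let $z$ be a tuple in $K$, and put $m=\dim(z/T)$. If $z$ is not $k$-free for $P$ over $T$, there is a closed field $T\subset T'\subset P$ with

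$$c:=m-\dim(z/T')\ge1,\qquad\dim(T'/T)\le(k+m)\,c.$$

*Proof.* Take samples $z_1,z_2,\dots$ over $P$, and put

$$F_j=\overline P\cap\overline{T(z_1,\dots,z_j)},\qquad m_j=\dim(z/F_j).$$

Choose $j\ge k$ minimizing $j+m_j$. Then $j\le k+m$. We claim that $z_1,\dots,z_j$ are independent over $F_j$.

Otherwise, let $h\le j$ be least such that $z_1,\dots,z_h$ are dependent over $F_j$. Let $V$ be the locus of $z$ over $F_j$. Some polynomial $Q$ over $F_j$ vanishes at $(z_1,\dots,z_h)$ but not on $V^h$. Its coefficients lie in $\overline P$, so it vanishes at any $h$ distinct samples, including $z$.

For a set $E$ of $t\ge h-1$ indices, define

$$Y_E=\{y\in V:\ Q(z_{i_1},\dots,z_{i_{h-1}},y)=0\ \text{ for all distinct } i_1,\dots,i_{h-1}\in E\}.$$

This set contains $z$. By symmetry, its local dimension $\delta_t$ at $z$ depends only on $t$, and it is non-increasing in $t$. Minimality of $h$ gives $\delta_{h-1}\le m_j-1$. Thus the first $t$ with $\delta_{t+1}=\delta_t$ satisfies

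$$\delta_t\le m_j-1-(t-h+1).\tag{3}$$

Let $E=\{1,\dots,t+1\}$, and let $W$ be a component of $Y_E$ through $z$ of dimension $\delta_t$. It is also a component of every $Y_{E\setminus\{i\}}$. Its least field of definition therefore lies in each field $\overline{F_j(z_l:l\in E\setminus\{i\})}$. The samples are independent over $P$, so the intersection of these fields lies in $\overline P$.

It follows that $W$ is defined over $F_{\max(t,j)}$, and $m_{\max(t,j)}\le\delta_t<m_j$. Hence $t>j$, and (3) gives $t+m_t<j+m_j$. This contradicts the choice of $j$, and proves the claim.

By the claim,

$$\dim(F_j/T)=\dim(z_1,\dots,z_j/T)-jm_j\le j(m-m_j).$$

Also $m_j<m$, since otherwise the samples would be independent over $T$.

It remains to descend to $P$. As $P$ is closed, $P(z_1,\dots,z_j)/P$ is regular. Every automorphism of $\overline P/P$ thus extends to one of $\mathbb U$ fixing these samples, and so preserves $F_j$. The minimal polynomial over $P$ of an element of $F_j$ therefore has coefficients in $T':=F_j\cap P$. So $F_j$ is algebraic over $T'$, which is closed and has the required properties. $\square$

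> **Algorithm 1: State Passing**
>
> 1. **Given:** $\mathcal T$, the states $z_e$, and an integer $k$.
> 2. $T_e\leftarrow\mathbb R$ for every edge $e$.
> 3. **while** some $z_e$ is not $k$-free for $P_v$ over $T_e$, at an endpoint $v$ of $e$, **do**
> 4. &emsp; $v$ replaces $T_e$ by the field $T'$ of Lemma 3.
> 5. **end while**

The sequence of moves depends on the function $f$, and not on the values of its inputs. A move lowers $\dim(z_e/T_e)$ by some $c\ge1$, and sends at most $(k+d)c+1$ numbers. The algorithm therefore halts, having sent at most

$$q=d(k+d+1)\tag{4}$$

numbers across each edge. We must show that it cannot halt too early.

**Theorem 2** (Completion). Let $\mathcal T$ have $\nu$ edges. Suppose that either

- (a) $k\ge d^2+2$, or
- (b) $k\ge d\,(2+\lfloor\log_{3/2}\nu\rfloor)+2$.

Then $Z_e\subset T_e$ for every edge when Algorithm 1 halts.

### B. A bound independent of the tree

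In case (a), each node imagines a second set of states consistent with what it knows. We glue these into two global solutions with the same input. That input need not be generic, so we carry along the linearized messages, which certify that the solution there is still unique.

*Proof of Theorem 2(a).*

*Step 1: linearized messages.* Let $\zeta_e$ be a transcendence basis of $Z_e$, written as a column. Let $W_A$ be the $K$-span of the differentials of $K_A$. If $e$ has sides $A,B$, then Lemma 1 and a dimension count show that the entries of $\mathrm d\zeta_e$ form a basis of $W_A\cap W_B$.

For $e=vu$, let $\theta_{v\to u}$ be the part of $\mathrm d\zeta_e$ involving the $\mathrm dx_i$ on the side $A$ of $v$. Thus

$$\mathrm d\zeta_e=\theta_{v\to u}+\theta_{u\to v}.\tag{5}$$

The entries of $\theta_{v\to u}$ lie in $W_A$, and by (5) they also lie in $W_B$. Hence, for a square matrix $\Pi_e$ over $K$ of order at most $d$,

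$$\theta_{v\to u}=\Pi_e\,\mathrm d\zeta_e,\qquad\theta_{u\to v}=(1-\Pi_e)\,\mathrm d\zeta_e.$$

These forms obey a recursion. If $v$ is a leaf, the entries of $\theta_{v\to u}$ are multiples of $\mathrm dx_v$. Otherwise, they are linear combinations of the entries of $\theta_{v_1\to v}$ and $\theta_{v_2\to v}$, where $v_1,v_2$ are the other neighbours of $v$.

To see this, split an entry as $\omega=\omega_1+\omega_2$, according to the inputs $A_1,A_2$ behind $v_1,v_2$. Then $\omega_1\in W_{A_1}$, and also $\omega_1=\omega-\omega_2\in W_{B\cup A_2}$. So $\omega_1$ is a combination of the entries of $\mathrm d\zeta_{v_1v}$. It involves only $\mathrm dx_{A_1}$, so it is the same combination of the entries of $\theta_{v_1\to v}$. The same holds for $\omega_2$.

Put $\hat N_v=N_v(\Pi_e:e\ni v)$. The forms in the recursion at $v$ belong to $\hat N_v\otimes_{N_v}\Omega_{N_v/\mathbb R}$, and $K\otimes_{N_v}\Omega_{N_v/\mathbb R}\to\Omega_{K/\mathbb R}$ is injective by (F2). The coefficients of the recursion can therefore be taken in $\hat N_v$.

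*Step 2: a sample is independent of the messages.* Let $v$ be an endpoint of $e$, and let $m=\dim(z_e/T_e)$. Draw $k-1$ samples of $z_e$ over $P_v$. Since the algorithm has halted, their joint dimension over $T_e(z_e)$ is $(k-1)m$. Over $T_e(z_e,\Pi_e)$, it is at least $(k-1)m-d^2$.

If one sample depended on $(z_e,\Pi_e)$ over $T_e$, then all would, by symmetry. The joint dimension would then be at most $(k-1)(m-1)$, which is impossible as $k-1>d^2$.

*Step 3: gluing.* For each node, choose a $P_v$-embedding $\iota_v:K\to\mathbb U$ whose image is independent of $K$ over $P_v$. As $P_v$ is closed, $\iota_v(z_e)$ is a sample over $P_v$. By Step 2 and (F1), the field $T_e(z_e,\Pi_e,\iota_vz_e)$ is the fraction field of

$$T_e(z_e,\Pi_e)\otimes_{T_e}T_e(z_e).$$

This description is the same for both endpoints of $e$. Proceeding outward from a root, we can thus choose $\mathbb R$-automorphisms $\pi_v$ of $\mathbb U$ such that, for every edge $e=uv$,

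$$\pi_u=\pi_v\ \text{ on }T_e(z_e,\Pi_e),\qquad\pi_u\iota_u=\pi_v\iota_v\ \text{ on }Z_e.\tag{6}$$

Let $R\subset K$ be the ring generated by the fields $N_v$. Adding one node at a time and applying Lemma 1, we see that $R$ is their tensor product, amalgamated over the $Z_e$. By (6), the maps $\pi_v$ assemble into a homomorphism $\sigma:R\to\mathbb U$, and the maps $\pi_v\iota_v$ into another, $\sigma'$. Since each leaf knows its input,

$$\sigma(x)=\sigma'(x)=:a\in\mathbb U^n.$$

*Step 4: the two solutions coincide.* Regard $\mathbb U$ as an $R$-module through $\sigma$. Let $D:R\to\mathbb U$ be an $\mathbb R$-derivation which vanishes on the inputs.

At a node $v$, evaluate forms by $c\,\mathrm dh\mapsto\pi_v(c)D(h)$, for $c\in\hat N_v$ and $h\in N_v$. By (6), both endpoints of an edge give the same value to each of its two forms $\theta$. The recursion of Step 1 shows, by induction from the leaves, that all these values are zero. By (5), $D\zeta_e=0$ for every edge. Hence $D$ vanishes on every $Z_e$, on every $N_v$, and on $R$.

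Let $\mathfrak p=\ker\sigma$. The module $\Omega_{R/\mathbb R}$ is finitely generated. By the preceding paragraph and Nakayama's lemma, the $\mathrm dx_i$ generate $\Omega_{R_{\mathfrak p}/\mathbb R}$. Consequently $R_{\mathfrak p}$ is stable under all the $\partial_i$, and

$$h\longmapsto\sum_\alpha\sigma(\partial^\alpha h)\,\frac{y^\alpha}{\alpha!}$$

is a homomorphism $R_{\mathfrak p}\to\mathbb U[[y_1,\dots,y_n]]$ taking $x$ to $a+y$.

Write $h\in R$ as a quotient $h_1/h_2$ of coprime polynomials. Then $h_2(a+y)$ divides $h_1(a+y)$ in $\mathbb U[[y]]$. By faithful flatness, it does so in the local ring $\mathbb U[y]_{(y)}$. Coprimality now forces $h_2(a)\neq0$. Applying $\sigma$ and $\sigma'$ to $h_2h=h_1$ gives $\sigma(h)=\sigma'(h)$.

Thus $\sigma=\sigma'$, and so $\iota_vz_e=z_e$. By Step 2, $z_e$ is independent of itself over $T_e$. It is therefore algebraic over the closed field $T_e$, and lies in it. $\square$

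### C. A nearly quadratic bound

In case (b), we follow how much freeness is lost when two subtrees pool their knowledge.

**Lemma 4** (Merging). Let $F$ be algebraically closed, and let $X,Y,z$ be tuples such that

$$X\perp_FY,\qquad X\perp_{F(z)}Y,\qquad\dim(z/F)\le d,$$

and $F(X,Y,z)/F(X,Y)$ is regular. Suppose that $z$ is $j$-free over $F$ both for $F(X)$ and for $F(Y)$, where $j\ge d+2$. Then $j-d$ samples of $z$ over $F(X,Y)$ are independent over $F(X)$, and also over $F(Y)$.

*Proof.* In this proof the default base is $F$. Let $m,a,b,s$ be the dimensions of $z$ over $F$, $F(X)$, $F(Y)$ and $F(X,Y)$ respectively. Given $X\perp_FY$, the condition $X\perp_{F(z)}Y$ is equivalent to

$$s=a+b-m.\tag{7}$$

Fix a transcendence basis $\zeta$ of $F(z)/F$. The vectors $c$ with $c\cdot\mathrm d\zeta\in\operatorname{span}(\mathrm dX)$ form a space $\Lambda_X$ of dimension $m-a$. Let $\omega_X$ be a Plücker vector for it, with entries in $F(X,z)$. Define $\Lambda_Y$ and $\omega_Y$ likewise.

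As $X\perp_FY$, we have $\Lambda_X\cap\Lambda_Y=0$. So some coordinate $\beta(\omega_X,\omega_Y)$ of $\omega_X\wedge\omega_Y$ is non-zero. Here $\beta$ is a bilinear form with integer coefficients.

Let $G=\overline{F(z)}$, and let $U_X,U_Y$ be the least subspaces defined over $G$ which contain $\omega_X,\omega_Y$. The rank $\rho$ of $\beta$ on $U_X\times U_Y$ satisfies $1\le\rho\le2^d$.

*Two samples.* We first prove the conclusion for two samples, with the assumption $j\ge d+2$ weakened to $\rho<2^{j-1}$. The proof is by induction on $j\ge2$.

Enlarge $z$ to generate the algebraic closure of $F(z)$ in $F(X,Y,z)$. This affects neither the hypotheses nor the conclusion, and makes $F(X,z)/F(z)$ regular.

Draw a sample $z_X$ over $F(X)$ and a sample $z_Y$ over $F(Y)$. By 2-freeness, each is generic over $G$ in the locus of $z$ over $F$. We can therefore find $z',X^*,Y^*$ such that

- $(X^*,z')$ is conjugate to $(X,z_X)$ over $G$;
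- $(Y^*,z')$ is conjugate to $(Y,z_Y)$ over $G$;
- $X^*\perp_{G'}Y^*$, where $G'=\overline{G(z')}$.

Let $\omega_X^*,\omega_Y^*$ be the corresponding conjugates of $\omega_X,\omega_Y$.

*Case 1: $\beta(\omega_X^*,\omega_Y^*)\ne0$.* The conjugates of $\Lambda_X$ and $\Lambda_Y$ meet trivially, so

$$\dim(z/F(X^*,Y^*))\le m-(m-a)-(m-b)=s.$$

Put $N=\dim X+\dim Y$. By construction and (7),

$$\dim(X^*,Y^*,z,z')=N+2a+2b-2m=N+2s.$$

It follows that

$$\dim(X^*,Y^*,z')\ge N+s=\dim(X^*,z')+\dim(Y^*,z')-m.$$

This forces $X^*\perp_{F(z')}Y^*$. By (F1), $(X^*,Y^*,z')$ is then conjugate to $(X,Y,z)$ over $F$. In particular $\dim(z'/F(X^*,Y^*))=s$, so the same argument applies to $(X^*,Y^*,z)$.

Thus $z$ and $z'$ are independent and conjugate over $F(X^*,Y^*)$. By the regularity hypothesis, they are two samples over this field. They are independent over $F(X^*)$ and over $F(Y^*)$ by construction, as required.

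*Case 2: $\beta(\omega_X^*,\omega_Y^*)=0$.* Let $U_X'\subset U_X$ and $U_Y'\subset U_Y$ be the least subspaces defined over $G'$ which contain $\omega_X^*$ and $\omega_Y^*$. By linear disjointness, $\beta$ vanishes on $U_X'\times U_Y'$. Its ranks on $U_X'\times U_Y$ and on $U_X\times U_Y'$ therefore sum to at most $\rho$. Say that the first is at most $\rho/2$.

Replace $F$ by $\overline{F(z_X)}$. We check that the hypotheses persist.

- The pair $(X,z_X)$ is independent of $Y$ over $F$ and over $F(z)$. So both independence hypotheses hold over the new base.
- The numbers $a,s$ are unchanged by the choice of $z_X$, the number $m$ by 2-freeness, and $b$ by (7). So $\Lambda_X,\Lambda_Y$ are unchanged as well.
- Regularity persists by (F1).
- The tuple $z$ is now $(j-1)$-free for $X$. It remains $j$-free for $Y$, since $z_X\perp_FY$.

The new value of $\rho$ lies between $1$ and $\rho/2$. Hence $j\ge3$, and the induction hypothesis applies. As $a,b,s$ are unchanged, its conclusion also holds over the old base.

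*More samples.* We have proved the lemma for $j=d+2$. For larger $j$, draw a sample $z_1$ over $F(X,Y)$ and replace $F$ by $\overline{F(z_1)}$.

The tuples $X,Y$ remain independent, since $z_1$ is conjugate to $z$ over $F(X,Y)$. The two-sample case and 2-freeness show that $a,b,m$ are unchanged, and so is $s$. Hence (7) and regularity persist, and $z$ is $(j-1)$-free on both sides. Induction gives $j-1-d$ samples over the new base. Together with $z_1$, these are the required $j-d$ samples. $\square$

*Proof of Theorem 2(b).* Call a subtree $I$ *$j$-free* if, for every edge $e$ leaving $I$, the state $z_e$ is $j$-free for $P_I$ over $T_e$. When the algorithm halts, every single node is $k$-free.

Let $I,J$ be disjoint $j$-free subtrees joined by an edge $e$, with $j\ge d+2$. We claim that $I\cup J$ is $(j-d)$-free. By Lemma 2, Lemma 4 applies to $F=\overline{T_e}$, generators $X,Y$ of $P_I,P_J$, and $z=z_e$.

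Let $e'$ leave $I\cup J$, say from $I$. Draw $j-d$ samples of the pair $(z_e,z_{e'})$ over $P_IP_J$. Their first components are independent over $P_I$, by Lemma 4. Moreover, (2) gives

$$\dim(z_{e'}/P_IP_J(z_e))=\dim(z_{e'}/P_I(z_e)).$$

Adding dimensions, the pairs have joint dimension at least $(j-d)\dim(z_e,z_{e'}/P_I)$ over $P_I$. They are therefore samples over $P_I$, and their second components are independent over $T_{e'}$. This proves the claim.

A tree of maximum degree three has an edge whose removal leaves at most two thirds of the edges in each part. Every subtree is thus assembled from single nodes in at most $1+\lfloor\log_{3/2}\nu\rfloor$ levels of merging, and is $(d+2)$-free.

Now let $I,J$ be the two sides of any edge $e$, so that $P_IP_J=K$. Two samples of $z_e$ over $K$ both equal $z_e$. By Lemma 4 they are independent over $P_I$, so $z_e$ is algebraic over $P_I$. Its samples over $P_I$ then also equal $z_e$, and 2-freeness makes $z_e$ algebraic over $T_e$. Hence $Z_e\subset T_e$. $\square$

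### D. The computational graph

**Theorem 3** (Tree-width). Let $f$ be a rational function of $n$ variables, and let $r=\mathrm{rw}(f)\ge1$. Then

$$\frac r2-1\ \le\ \mathrm{tw}_{\rm an}(f)\ \le\ \mathrm{tw}(f)\ =\ O\big(r^2\min\{r,\log n\}\big).$$

The upper bound is attained by a structure with $O(nr^2\min\{r,\log n\})$ vertices.

*Proof.* The lower bound is Theorem 1. For the upper bound, introduce a new input $t$ and consider $g=tf$. Attach a leaf for $t$ to the middle of an edge of an optimal rank-decomposition of $f$. The resulting tree has $2n-1$ edges, each of rank at most $r+1$ for $g$.

Run Algorithm 1 on $g$ with

$$d=2r+2,\qquad k=2+d\min\{d,\ 2+\lfloor\log_{3/2}2n\rfloor\}.$$

By Theorem 2 and (1), the leaf $t$ ends up knowing $\partial_tg=f$.

Create a vertex for every number sent. Its parents are the numbers previously sent on the edges of the sender, and the sender's input if it has one. Create an output vertex at the leaf $t$ in the same way, and let its state be the only non-zero local objective.

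Give each node of $\mathcal T$ the bag consisting of all numbers on its edges, together with its input and output, if any. Every family lies in the bag of its sender. Every vertex lies in one bag or in two adjacent bags. This is a tree-decomposition of the moralization, and by (4) its width is less than $3q$. There are $O(nq)$ vertices.

Finally, substitute a real constant for $t$, and absorb constant vertices into their children. For all but finitely many constants, no denominator vanishes identically. $\square$

## V. Examples

We now show that Theorem 3 cannot be much improved. The functions come from [8], [9]. We add a linear change of variables so that every balanced cut is hard, and prove the bounds for arbitrary analytic structures.

Take an analytic structure of width $w$ and a split with $|A|,|B|\ge n/3$. Let two players hold $x_A$ and $x_B$, and assign each family to a side containing it. The players evaluate the graph by announcing the states of $C$ in topological order. They then run reverse-mode differentiation, each announcing its share of the adjoint of every vertex of $C$. After at most $3(w+1)$ announcements, the first player knows $\partial_Af$.

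Let $\mu_1,\mu_2,\dots$ be the announcements of any analytic protocol. Shrink the domain to a box on which the ranks considered below are constant, and drop announcements that are functions of earlier ones. Then

$$D_j:=\operatorname{span}(\mathrm d\mu_1,\dots,\mathrm d\mu_j)=D_j^A\oplus D_j^B.$$

Here $D_j^B$ is spanned by the partial differentials in $x_B$ of the second player's rules, and similarly for $D_j^A$. A level set of $(\mu_1,\dots,\mu_j)$ is a product of manifolds $X\times Y$. The space $D_j^B$ is constant along each slice $X\times\{y\}$, because it depends only on $x_B$ and on the announced values.

**Matrix inverse:** Let $n=3p^2$. Choose $p\times p$ matrices $M_1,\dots,M_n$, any $p^2$ of which form a basis, and put

$$M=\sum_ix_iM_i,\qquad f=(M^{-1})_{11}.$$

**Theorem 4** (Quadratic gap). This rational function has $\mathrm{rw}(f)\le2p$ and $\mathrm{tw}_{\rm an}(f)\ge p^2/24-O(p)$.

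*Proof.* Let $z$ be the first column of $M^{-1}$ and $u^{\mathsf T}$ its first row. The gradient with respect to $M$ is $-uz^{\mathsf T}$. It depends on $2p$ quantities, so the entire Hessian has rank at most $2p$.

The matrices $M_i$ with $i\in A$ span, so $\partial_Af$ determines $uz^{\mathsf T}$. Since $u_1=z_1$, it locally determines $z$ wherever $z_1\ne0$. Let the first player announce $z$ as well.

As $\mathrm dz=-M^{-1}(\mathrm dM)z$, the entries of $\mathrm dz$ span the $p$-dimensional space

$$\mathcal E=\{\xi^{\mathsf T}(\mathrm dM)z:\xi\in\mathbb R^p\}.$$

The dimension of $\mathcal E\cap D_j$ rises from $0$ to $p$ in steps of at most one. Fix $j$ at which it equals $c=\lfloor p/2\rfloor$.

On a level set $X\times Y$, the map $z$ has rank $p-c$. It thus has rank at least $(p-c)/2$ on one slice, say $X\times\{y\}$, and takes at least that many linearly independent values there.

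For each such value, a $c$-dimensional space of vectors $\xi$ has the $B$-part of $\xi^{\mathsf T}(\mathrm dM)z$ in the fixed space $D_j^B$. That $B$-part determines $\xi z^{\mathsf T}$, since the $M_i$ with $i\in B$ span. Independent values of $z$ give independent spaces of such matrices. Hence

$$3(w+1)+p\ \ge\ \dim D_j^B\ \ge\ \frac{c(p-c)}2\ \ge\ \frac{p^2-1}8.\qquad\square$$

**Scalar maximization:** Let $n=3p$, and let $L$ be a $p\times n$ matrix in which any $p$ columns are independent. Put

$$\Phi(u)=\max_{z\in\mathbb R}\Big(\sum_{i=1}^pu_iz^i-z^{2p}\Big),\qquad f(x)=\Phi(Lx)+\tfrac12\|x\|^2.$$

Restrict $u=Lx$ to a small ball around $(2p,0,\dots,0)$. The maximizer $z$ is then unique, non-degenerate and close to $1$. So $f$ is algebraic, analytic and strongly convex.

**Theorem 5** (Unbounded gap). This function has $\mathrm{rw}(f)\le1$ and $\mathrm{tw}_{\rm an}(f)\ge n/9-1$.

*Proof.* We have $\partial\Phi=(z,z^2,\dots,z^p)$, so the Hessian of $f$ is the identity plus a matrix of rank one. The first player can recover $z$ from $\partial_Af$. Let it make this one further announcement.

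Differentiating the optimality condition shows that $\mathrm dz$ is a non-zero multiple of $\sum_i iz^{i-1}\mathrm du_i$. Take the first $j$ with $\mathrm dz\in D_j$. By symmetry, suppose that the first player announced $\mu_j$. The $B$-part of $\mathrm dz$ then lies in $D_j^B=D_{j-1}^B$.

On a level set $X\times Y$ of the first $j-1$ announcements, $\mathrm dz$ is non-zero but vanishes along $Y$. Hence $z$ takes at least $p$ distinct values on $X\times\{y\}$. By Vandermonde's determinant, the corresponding $B$-parts are independent. Therefore $3(w+1)\ge j-1\ge p$. $\square$

## VI. Discussion

We have shown that a family of rational objectives has computational graphs of bounded tree-width exactly when its Hessians have bounded rank-width. It also follows that analytic operations can reduce the width of a rational objective by at most a polynomial.

The criterion can be tested from any program for $f$, however wide. Outside a proper algebraic subset, every Hessian block has its generic rank, so one evaluation at a random point determines $\mathrm{rw}(f)$. For fixed $r$, the algorithm of Oum and Seymour [14] then either finds a decomposition with ranks at most $3r+1$ or certifies that $\mathrm{rw}(f)>r$. It uses polynomially many rank computations.

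Theorem 3 controls the shape of the graph, and hence the size and width of the KKT system in [1]. It does not bound the degrees of the functions $\varphi_v$, or the cost of finding and evaluating them. They can be expanded into binary arithmetic gates at an additive constant in width, but the resulting circuit may be long. We do not know whether a short program can always be made narrow while remaining short.

For a given rank-width $r$, the worst-case tree-width lies between $\Omega(r^2)$ and $O(r^3)$. It is $O(r^2\log r)$ when $n$ is polynomial in $r$. The logarithm comes only from applying Lemma 4 once per level, and we leave open whether those losses can really accumulate.
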